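# E-Backtesting Expected Shortfall without Value-at-Risk Forecasts or Time-series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential backtests of Expected Shortfall (ES) that do without a Value-at-Risk (VaR) forecast rely on iid losses or on a parametric model for the dynamics of VaR. We ask what is possible when the dynamics are arbitrary and only the class of conditional loss distributions is restricted. We show that every under-reported loss distribution can be detected if and only if mixing two members of the class never raises ES above the larger of their two ES values. The tester need not know the class: one explicit e-process is valid for all such classes at once. They include all stochastically ordered families and all scale families with nonnegative VaR. In scale models with arbitrary volatility, we attain the growth rate of an oracle who observes the innovations. For $n$ bounded losses, we determine the smallest detectable under-reporting up to constants. It is $n^{-1/2}$ for an unknown scale family, $(\log n/n)^{1/2}$ for an unknown family ordered by first-order dominance, and $n^{-1/3}$ in general. If the reports are fixed in advance, the last two rates improve to $n^{-1/2}$ and $(n\log n)^{-1/3}$.

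## 1 Introduction

Market-risk capital under the Basel internal-model approach is based on Expected Shortfall (ES). A supervisor who receives daily ES forecasts would like to detect under-reporting as it occurs, with a guarantee on false alarms that survives continuous monitoring. The e-backtests of Wang, Wang and Ziegel (2026) give such a guarantee if the bank also supplies a correct Value-at-Risk (VaR) forecast.

Wang and Yu (2026) remove the VaR forecast. They assume that the conditional VaR follows an AR-GARCH recursion, and they minimize a betting product over the unknown parameters and the residual VaR. Their innovation distributions are almost unrestricted, but their dynamics are parametric, so a rejection may reflect a wrong volatility equation rather than a wrong ES forecast. This suggests reversing the two roles. *If the dynamics are left completely free, which restrictions on the conditional distributions make ES backtestable on its own, and must the tester know which restriction holds?*

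We answer both parts. Call a class of distributions *poolable* if no mixture of two members has a larger ES than both of them. Poolability is necessary and sufficient, and a single e-process serves every poolable class. The reason is that in a poolable class, one number can stand in for VaR on all days whose report is at most a given level. Reports can therefore be rounded up and grouped, with no smoothness or mixing assumption.

Several ingredients have precedents. Bayer and Dimitriadis (2022) use the ES forecast as a regressor for the unreported VaR, and note that this regression is correctly specified for exact forecasts in pure scale models. Their tests are asymptotic and use a fixed sample. Acerbi and Székely (2014) normalize losses by the ES forecast in tests that also use VaR. Taking an infimum of test supermartingales over a nuisance parameter appears in Casgrain, Larsson and Ziegel (2024). For iid data, Agrawal, Koolen and Juneja (2021) obtain the dual form of the Kullback–Leibler projection onto an ES constraint under a moment bound, and control it by mixture martingales. Our statistic within each group is of their type. Oestmann and Dickhaus (2026) study the sample sizes that e-backtests need when a correct VaR is supplied.

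The failure of ES to be preserved under mixing is the classical obstacle to its elicitability (Weber, 2006; Gneiting, 2011). The minimax identity behind our stand-in for VaR is known from robust optimization (Zhu and Fukushima, 2009; Mao, Wang and Wu, 2023, Theorem 1). Stochastic ordering of conditional distributions is the basic assumption of isotonic distributional regression (Henzi, Ziegel and Gneiting, 2021). To our knowledge, the characterization, the universal test and the detection rates below are new. Table 1 compares the assumptions.

**Table 1.** Assumptions of related ES backtests.

| Method | Forecasts | Dynamics | Conditional distributions | Validity |
|---|---|---|---|---|
| Wang, Wang and Ziegel | ES and correct VaR | Arbitrary | Arbitrary | Anytime |
| Bayer and Dimitriadis | ES | Strong mixing | Regression regularity | Asymptotic |
| Wang and Yu | ES | AR-GARCH | Fixed residual VaR; report margin | Anytime |
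| This paper, $U_t$ | ES | Arbitrary | Unknown poolable class | Anytime |
| This paper, $S_t$ | ES | AR(1) location, arbitrary volatility | iid innovations with positive VaR | Anytime |

Our nulls and that of Wang and Yu are not nested. We allow any volatility process, while they allow the shape of the innovations to change in ways that we exclude.

Section 2 constructs the universal e-process and gives the characterization. Section 3 studies growth rates and shows that a volatility model can be dropped at no first-order cost. Section 4 determines the minimax cost of not knowing the class. Section 5 concludes, and Appendix A contains all proofs.

## 2 From mixtures to a universal ES-only e-process

### 2.1 The ES e-statistic and the null hypothesis

Fix $p\in(0,1)$ and put $q=1-p$. For a distribution $G$ on $\mathbb R$, let
$$
\ell(x,z)=z+\frac{(x-z)_+}{q},\qquad \psi_G(z)=\int\ell(x,z)\,dG(x).
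$$
By Rockafellar and Uryasev (2002),
$$
\mathrm{ES}_p(G)=\min_{z\in\mathbb R}\psi_G(z)=\psi_G(\mathrm{VaR}_p(G)),\tag{1}
$$
where the value $\infty$ is allowed. If it is finite, then $\psi_G$ is convex, has right derivative $(G(z)-p)/q\le1$, and tends to infinity in both directions. Since $\psi_G$ is affine in $G$, ES is concave under mixing.

The ES e-statistic of Wang, Wang and Ziegel (2026) is
$$
e(x,r,z)=\frac{(x-z)_+}{q(r-z)},\qquad z<r.
$$
We extend it by $e(x,r,-\infty)=1/q$, and we let $e(x,r,r)$ equal $\infty$ for $x>r$ and $0$ otherwise. For every finite $z\le r$,
$$
\int e(x,r,z)\,dG(x)\le1\iff\psi_G(z)\le r.\tag{2}
$$

Losses $L_t$ are adapted to a filtration $(\mathcal F_t)$, and reports $r_t$ are predictable. Let $G_t$ be the conditional distribution of $L_t$ given $\mathcal F_{t-1}$. The filtration may include private information, but the tester sees only losses and reports. For a class $\mathcal G$ of distributions, the null is
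$$
H(\mathcal G):\qquad G_t\in\mathcal G\quad\text{and}\quad\mathrm{ES}_p(G_t)\le r_t\quad\text{for all }t,\text{ almost surely.}
$$
Nothing restricts how $G_t$ moves within $\mathcal G$, or how conservative the reports are.

A *test* is a measurable function of the observed sequence with values in $[0,1]$. Its size is the supremum of its expectation over the null. A nonnegative adapted process is an *e-process* if, under the null, its expectation is at most one at every bounded stopping time. It then ever reaches $1/\alpha$ with probability at most $\alpha$.

### 2.2 Poolable classes

**Definition 1.** A class $\mathcal G$ is *poolable* if, for all $G,G'\in\mathcal G$ and $\pi\in[0,1]$,
$$
\mathrm{ES}_p(\pi G+(1-\pi)G')\le\max\{\mathrm{ES}_p(G),\mathrm{ES}_p(G')\}.
$$
A real number $z\le b$ is a *witness* for the level $b$ if $\psi_G(z)\le b$ for every $G\in\mathcal G$ with $\mathrm{ES}_p(G)\le b$.

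By (2), a witness can replace VaR in the e-statistic, although it need not be the VaR of any member. By (1), a class with a witness for every level is poolable.

**Example 1 (ordered families).** The increasing convex order between $G$ and $G'$ is the relation $\psi_G\le\psi_{G'}$. Hence every family that is totally ordered in this sense is poolable. This covers all families totally ordered by first-order stochastic dominance, and so any model in which losses increase stochastically with one possibly latent risk factor.

**Example 2 (VaR affine in ES).** Suppose that $\mathrm{VaR}_p=a+\beta\,\mathrm{ES}_p$ on $\mathcal G$, where $\beta\in[0,1]$. If $\mathrm{ES}_p(G)\le b$, the slope bound on $\psi_G$ gives
$$
\psi_G(a+\beta b)\le\mathrm{ES}_p(G)+\beta\{b-\mathrm{ES}_p(G)\}\le b,
$$
so $\mathcal G$ is poolable. The case $\beta=0$ is the fixed VaR that Wang and Yu assume for residuals. The case $a=0$ includes every scale family with nonnegative VaR and finite ES.

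**Example 3 (free location and scale).** Take two normal distributions with equal ES and different variances. Their functions $\psi$ have the same minimum value and different unique minimizers, so every proper mixture has a strictly larger ES. The full normal family is therefore not poolable.

### 2.3 The e-process $U_t$

For a distribution $F$ and a report $r$, define
$$
\gamma(F,r)=\min_{-\infty\le z\le r}\ \sup_{0<u<1}\int\log\{1-u+u\,e(x,r,z)\}\,dF(x).\tag{3}
$$
This is the growth rate $\gamma^\star$ of Wang and Yu without their cap on bets and their report margin. It is unchanged when one increasing affine map is applied to both the loss and the report.

For $k\ge1$, round each report up to $r_t^k=2^{-k}\lceil2^kr_t\rceil$. Let $N_t^{k,b}$ count the days $s\le t$ with $r_s^k=b$, and let $\widehat F_t^{k,b}$ be the empirical distribution of the losses on those days. Define
$$
U_t=\sum_{k=1}^\infty\frac1{k(k+1)}\prod_{b:\,N_t^{k,b}>0}\frac{\exp\{N_t^{k,b}\,\gamma(\widehat F_t^{k,b},b)\}}{N_t^{k,b}+1}.\tag{4}
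$$
This process does not depend on $\mathcal G$.

**Proposition 1.** *For any class $\mathcal G$, the following are equivalent.*

*(i) Whenever $\mathrm{ES}_p(F)>r$, some test of $H(\mathcal G)$ has power exceeding its size against iid losses from $F$ with constant report $r$.*

*(ii) The class $\mathcal G$ is poolable.*

*(iii) Every level $b\in\mathbb R$ has a witness.*

*(iv) The process $U_t$ is an e-process for $H(\mathcal G)$.*

Condition (i) asks very little, since the test may depend on $\mathcal G$ and $F$ and may use infinitely many observations. If it holds, the single process $U_t$ is valid, and by Proposition 2 it has power one against all these alternatives.

**Remark 1.** Wang, Wang and Ziegel (2026, Proposition 3) show that, over all integrable distributions, no statistic of one loss and its ES report has mean at most one under the null and greater than one under every alternative. Poolability is exactly the restriction on the null that removes this obstacle. If $z$ is a witness for $r$, then $e(\cdot,r,z)$ is such a statistic. Without poolability, some alternative is a mixture of two nulls, so none exists.

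**Remark 2.** Truncating the sum in (4), or replacing $\gamma$ by a lower bound, preserves validity. Each evaluation of $\gamma$ is a minimization over one variable of a concave maximization over one variable. Since $e(x,r,z)$ is monotone in $z$, the interval method of Wang and Yu (2026, Section 5.1) gives rigorous lower bounds.

## 3 Growth rates

### 3.1 Stationary losses

**Proposition 2.** *(a) Suppose that $(r_t,L_t)$ is stationary and ergodic, and let $F_r$ be the distribution of $L_1$ given $r_1=r$. Then, almost surely,*
$$
\liminf_{t\to\infty}\frac1t\log U_t\ge\mathbb E\,\gamma(F_{r_1},r_1).
$$
*The right side is positive if $\mathrm{ES}_p(F_{r_1})>r_1$ with positive probability. In particular, it is positive if $\mathrm{ES}_p(G_1)>r_1$ almost surely.*

*(b) Let $r<\mathrm{ES}_p(F)<\infty$. If $M_t$ is an e-process under every iid distribution with ES at most $r$, then $\mathbb E\log M_t\le t\,\gamma(F,r)$ under iid losses from $F$.*

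The alternative in (a) need not satisfy any poolability or moment condition. Part (b) is a standard duality bound (Honda and Takemura, 2010; see Ram and Ramdas, 2026, for general iid nulls), included as a benchmark.

For example, let $L_t=\sigma_tZ_t$ be a stationary ergodic scale model with iid innovations from $F$, and let $r_t=\sigma_t\tilde r$ with $0<\tilde r<\mathrm{ES}_p(F)<\infty$. The rate in (a) is then $\gamma(F,\tilde r)$. By (b), an oracle who observes the $Z_t$ and tests their ES as iid data cannot do better.

### 3.2 Arbitrary volatility with an autoregressive location

In a scale model the grouping in (4) is unnecessary. We can also add a location term, although by Example 3 it cannot be left entirely free. Consider
$$
L_t=\phi_0L_{t-1}+\sigma_tZ_t,\qquad Z_t\mid\mathcal F_{t-1}\sim F,\qquad\mathrm{VaR}_p(F)>0.\tag{5}
$$
Here $F$ is unknown, $\phi_0$ lies in a known compact set $\Phi$, and $\sigma_t$ is any positive predictable process. Put
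$$
D_s(\phi)=r_s-\phi L_{s-1},\qquad Y_s(\phi)=\frac{L_s-r_s}{D_s(\phi)}.
$$
Let $\Phi_t$ be the set of $\phi\in\Phi$ with $D_s(\phi)>0$ for all $s\le t$, and let $\widehat F_t^\phi$ be the empirical distribution of $Y_1(\phi),\dots,Y_t(\phi)$. With $S_0=1$ and $\inf\varnothing=\infty$, define
$$
S_t=\frac1{t+1}\exp\Big\{t\inf_{\phi\in\Phi_t}\gamma(\widehat F_t^\phi,0)\Big\}.
$$

**Proposition 3.** *(a) If (5) holds and $\mathrm{ES}_p(G_t)\le r_t$ for all $t$, then $S_t$ is an e-process. So is*
$$
S_t(\lambda)=\inf_{\phi\in\Phi_t}\ \inf_{z\le0}\ \prod_{s=1}^t\{1-\lambda_s+\lambda_s\,e(Y_s(\phi),0,z)\}
$$
*for every predictable betting process with values in $[0,1)$, where $0\cdot\infty=0$.*

*(b) If (5) holds with $\Phi=\{\phi_0\}$, and $r_t=\phi_0L_{t-1}+\sigma_t\tilde r$ with $\tilde r>0$, then $\liminf_t t^{-1}\log S_t\ge\gamma(F,\tilde r)$ almost surely.*

*(c) Suppose that $(L_{t-1},r_t,L_t)$ is stationary and ergodic, that $\mathbb P(r_1=\phi L_0)=0$ for each $\phi\in\Phi$, and that $\mathrm{ES}_p(G_1)>r_1$ almost surely. Then $\liminf_t t^{-1}\log S_t>0$ almost surely.*

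Wang and Yu (2026, Proposition 4) bound the expected growth of their statistic above by $\gamma^\star$, which is at most $\gamma(F,\tilde r)$ once their report margin is small enough. Part (b) attains the latter rate without knowing anything about the volatility. Their power-one result (Proposition 5) uses the true time-series parameters, whereas (c) concerns a statistic computed from the data alone.

**Remark 3.** The comparison also holds in finite samples. In the setting of (b),
$$
e(Y_s(\phi_0),0,z)=e\big(Z_s,\tilde r,\tilde r(1+z)\big).
$$
Thus $S_t(\lambda)$ coincides, path by path, with the known-parameter statistic $M_t(\theta_0;\lambda)$ of Wang and Yu with zero margin. In their pure GARCH design, that statistic can be computed from the ratios $L_s/r_s$, and it remains valid under every other volatility process.

## 4 The cost of an unknown class

Growth rates concern a fixed alternative. We now ask how much under-reporting can escape detection over $n$ days in the worst case. Throughout this section, losses and reports lie in $[0,1]$, and $\alpha\in(0,1/2)$ is fixed.

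Each null is the union of $H(\mathcal G)$ over all classes of one kind. For $H_{\rm sc}$, the members of $\mathcal G$ are rescalings of one distribution. For $H_{\rm st}$ and $H_{\rm icx}$, they are totally ordered by first-order dominance and by the increasing convex order, respectively. For $H_{\rm pool}$, the class is poolable. Thus
$$
H_{\rm sc}\subset H_{\rm st}\subset H_{\rm icx}\subset H_{\rm pool}.
$$
The alternative $A(\Delta)$ consists of all processes with $\mathrm{ES}_p(G_t)\ge r_t+\Delta$ for every $t\le n$.

The *detection limit* of a null is the infimum of those $\Delta$ for which some test based on $n$ days has size at most $\alpha$ and power at least $1-\alpha$ throughout $A(\Delta)$. We also consider the limit when both hypotheses are restricted to deterministic report sequences.

**Proposition 4.** *For all large $n$, up to factors depending only on $p$ and $\alpha$, the detection limits are as follows.*

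| Null | Predictable reports | Deterministic reports |
|---|---|---|
| $H_{\rm sc}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $H_{\rm st}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| $H_{\rm icx}$ and $H_{\rm pool}$ | $n^{-1/3}$ | $(n\log n)^{-1/3}$ |

*Moreover, there is $C=C(p,\alpha)$ such that $\mathbb P(U_n\ge1/\alpha)\ge1-\alpha$ throughout $A(\Delta)$ whenever $\Delta\ge C(\log n/n)^{1/3}$.*

Hence $U_t$ is within a factor $(\log n)^{1/3}$ of the best test for $H_{\rm pool}$ with predictable reports, without knowing the horizon. The exponent $1/3$ comes from a balance. Rounding reports to $K$ levels costs $1/K$, and fitting one witness per level costs $(K/n)^{1/2}$.

The lower bound shows that no other method avoids this balance. It uses a bank whose reports are exact and whose VaR takes one of two hidden values at each report level. Once the data begin to reveal the value, the bank moves to a new level. The resulting data look like those of a bank that under-reports by $\Delta$ every day.

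With deterministic reports the bank cannot move away, and the tester can exploit the few levels at which VaR is revealed unusually early. This explains the logarithm in the denominator. The proof rests on the next result, which also applies to the fixed-VaR null of Wang and Yu.

Let $\mathcal X\subset[0,1]$ be a finite set containing $0$, and fix $b\in[0,1]$ and $d>0$. For $z\in[0,1]$, let $\mathcal N_z$ be the set of laws on $\mathcal X^m$ whose one-step conditional distributions $G$ all satisfy $\psi_G(z)\le b$. Let $\mathcal A$ be the set of laws whose one-step conditional distributions all satisfy $\mathrm{ES}_p(G)\ge b+d$.

**Proposition 5.** *If $4/d\le m\le1/d^2$, there is a function $f:\mathcal X^m\to[-1,1]$ such that*
$$
\mathbb E_Pf\le0\quad\text{for all }P\in\bigcup_z\mathcal N_z,\qquad
\mathbb E_Qf\ge\exp\Big\{-\frac{41}{qmd^2}\Big\}\quad\text{for all }Q\in\mathcal A.
$$

Fitting an unknown VaR to $m$ observations can bias the empirical ES by order $m^{-1/2}$. Proposition 5 extracts evidence already when the under-reporting is of order $1/m$. The proof makes the size of each bet an exponential martingale in past VaR exceedances, so that the cost of the unknown VaR telescopes. The function $f$ is then obtained from a minimax theorem, and we do not have a closed form for it.

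## 5 Conclusion

ES can be monitored without a VaR forecast and without a model for the dynamics precisely when the class of conditional distributions is poolable, and one e-process covers all such classes. In scale models, the ES reports themselves replace the volatility model at no loss in growth rate. Not knowing the class has a worst-case cost, which we determine up to constants.

Our results are theoretical, and the minimax rates assume bounded data. The penalties $N_t^{k,b}+1$ in (4) are designed for long horizons, and we expect $S_t(\lambda)$ to be more useful at regulatory sample sizes. A numerical comparison remains to be done.

## Appendix A: Proofs

**Lemma 1.** *The minimum in (3) is attained. The function $\gamma$ is nonnegative and jointly lower semicontinuous in $(F,r)$, with the weak topology on $F$. If $\mathrm{ES}_p(F)>r$, then $\gamma(F,r)>0$.*

*Proof.* By translation, take $r=0$. Put $a=-1/z\in[0,\infty]$. For finite $a$, we have $e(x,0,z)=(1+ax)_+/q$. With our convention at $z=0$, this is lower semicontinuous in $(a,x)$ on $[0,\infty]\times\mathbb R$.

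For fixed $u$, the integrand in (3) is therefore lower semicontinuous and at least $\log(1-u)$. By the portmanteau theorem, its integral is lower semicontinuous in $(a,F)$. So is the supremum over $u$, which is nonnegative. Compactness of $[0,\infty]$ gives the first two claims.

If $\mathrm{ES}_p(F)>0$, then (1) and (2) show that $e(\cdot,0,z)$ has mean greater than one for every $z\in[-\infty,0]$. At the minimizing $z$, some bounded truncation $X$ of it also has mean greater than one. Then $\mathbb E\log(1-u+uX)>0$ for small $u$. ∎

We also use an inequality of Cover and Ordentlich (1996). For $x_1,\dots,x_N\ge0$,
$$
\sup_{0\le u\le1}\prod_{i=1}^N(1-u+ux_i)\le(N+1)\int_0^1\prod_{i=1}^N(1-u+ux_i)\,du.\tag{6}
$$
Indeed, the product is a nonnegative combination of the terms $u^j(1-u)^{N-j}$. Each term is at most $\binom Nj^{-1}$, which is $N+1$ times its integral.

### Proof of Proposition 1

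*(i) implies (ii).* Suppose that $F=\pi G+(1-\pi)G'$ has ES greater than $r=\max\{\mathrm{ES}_p(G),\mathrm{ES}_p(G')\}$. The iid law from $F$ is a mixture of product laws whose factors are $G$ or $G'$. With constant report $r$, each of these products satisfies $H(\mathcal G)$. Thus the power of any test against $F$ is at most its size.

*(ii) implies (iii).* Fix $b$. If no member has ES at most $b$, any $z\le b$ is a witness. Otherwise, for each such member $G$, the set $I_G=\{z:\psi_G(z)\le b\}$ is a nonempty compact interval in $(-\infty,b]$.

Suppose that $I_G$ lies strictly to the left of $I_{G'}$, and take $y$ strictly between them. Both $\psi_G(y)$ and $\psi_{G'}(y)$ exceed $b$. By convexity, the right derivative at $y$ is positive for $\psi_G$ and negative for $\psi_{G'}$. For some mixture $F$ of $G$ and $G'$, the right derivative of $\psi_F$ therefore vanishes at $y$. Then $\mathrm{ES}_p(F)=\psi_F(y)>b$, contradicting (ii).

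Hence the intervals intersect pairwise. The supremum of their left endpoints belongs to all of them and is a witness.

*(iii) implies (iv).* Choose a witness $\zeta(b)$ for each dyadic $b$, and put
$$
V_t^k=\prod_b\int_0^1\prod_{s\le t:\,r_s^k=b}\{1-u+u\,e(L_s,b,\zeta(b))\}\,du.
$$
Under the null, $\mathrm{ES}_p(G_t)\le r_t\le r_t^k$. By (2), $X_t=e(L_t,r_t^k,\zeta(r_t^k))$ has conditional mean at most one. On day $t$ only the factor with $b=r_t^k$ changes, and
$$
V_t^k=V_{t-1}^k(1-\lambda_t+\lambda_tX_t)
$$
for a predictable $\lambda_t\in[0,1]$, namely a weighted average of $u$. So $V^k$ is a nonnegative supermartingale starting at one. Taking $z=\zeta(b)$ in (3) and applying (6) gives $U_t\le\sum_kV_t^k/\{k(k+1)\}$. Optional stopping proves (iv).

*(iv) implies (i).* The test that rejects if $U_t$ ever reaches $2$ has size at most $1/2$. It has power one by Proposition 2(a), whose proof does not use Proposition 1. ∎

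### Proof of Proposition 2

(a) Fix $k$. Let $\pi_b=\mathbb P(r_1^k=b)$, and for $\pi_b>0$ let $F^{k,b}$ be the distribution of $L_1$ given $r_1^k=b$. By the ergodic theorem, almost surely $N_t^{k,b}/t\to\pi_b$ and $\widehat F_t^{k,b}\to F^{k,b}$ weakly, for all these $b$.

For any finite set $B$ of levels,
$$
\frac1t\sum_b\log(N_t^{k,b}+1)\le\frac{|B|\log(t+1)}t+\frac1t\sum_{b\notin B}N_t^{k,b}\longrightarrow1-\sum_{b\in B}\pi_b .
$$
So the left side tends to zero. Lemma 1 and Fatou's lemma give
$$
\liminf_t\frac1t\log U_t\ge\sum_b\pi_b\,\gamma(F^{k,b},b)=\mathbb E\,\gamma(F^{k,r_1^k},r_1^k).
$$
As $k\to\infty$, the $\sigma$-fields generated by $r_1^k$ increase to that generated by $r_1$. By martingale convergence, $F^{k,r_1^k}\to F_{r_1}$ weakly, almost surely. A second use of Lemma 1 and Fatou's lemma proves the bound. The positivity claims follow from Lemma 1 and from concavity, which gives $\mathrm{ES}_p(F_{r_1})\ge\mathbb E[\mathrm{ES}_p(G_1)\mid r_1]$.

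(b) Fix a finite $z<r$, and let $X=e(L,r,z)$ with $L\sim F$. Then $1<\mathbb EX<\infty$. The concave function $g(v)=\mathbb E\log(1-v+vX)$ has a maximizer $u\in(0,1]$ over $[0,1]$, and
$$
g'(v)=\frac1v\Big\{1-\mathbb E\frac1{1-v+vX}\Big\},\qquad0<v<1.
$$
Write $D=1-u+uX$. If $u<1$, then $\mathbb E[1/D]=1$. If $u=1$, then $\mathbb E[1/D]\le1$ by Fatou's lemma. In both cases, $(1-u)\mathbb E[1/D]+u\,\mathbb E[X/D]=1$ gives $\mathbb E[X/D]=1$.

Let $G$ be the measure $D^{-1}dF$, completed to a probability by an atom at $z$. By (2), $\mathrm{ES}_p(G)\le r$. Writing $D_s$ for the value of $D$ at $L_s$, we get $\mathbb E_F[M_t/\prod_{s\le t}D_s]\le\mathbb E_GM_t\le1$. Jensen's inequality yields $\mathbb E_F\log M_t\le t\,g(u)$.

It remains to see that the two endpoints do not lower the minimum in (3). At $z=r$ the supremum is infinite. At $z=-\infty$ it equals $\log(1/q)$, while $g(u)\le\log\mathbb EX\to\log(1/q)$ as $z\to-\infty$. ∎

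### Proof of Proposition 3

The set $\Phi_t$ is the union over $j\ge1$ of the compact sets $\{\phi\in\Phi:\min_{s\le t}D_s(\phi)\ge1/j\}$. The infimum over each of these is lower semicontinuous in the data, so both statistics are measurable.

(a) Under the null, $D_t(\phi_0)\ge\sigma_t\mathrm{ES}_p(F)>0$, so $\phi_0\in\Phi_t$. Let $\beta=\mathrm{VaR}_p(F)/\mathrm{ES}_p(F)\in(0,1]$ and $z=\beta-1$. Since $\beta>0$,
$$
(Y_t(\phi_0)-z)_+=\Big(\frac{\sigma_tZ_t}{D_t(\phi_0)}-\beta\Big)_+\le\Big(\frac{Z_t}{\mathrm{ES}_p(F)}-\beta\Big)_+ .
$$
By (1), the right side has conditional mean $q(1-\beta)=-qz$. By (2), $X_t=e(Y_t(\phi_0),0,z)$ has conditional mean at most one. Thus $S_t(\lambda)$ is bounded by the supermartingale $\prod_s(1-\lambda_s+\lambda_sX_s)$. By (6), $S_t$ is bounded by the supermartingale $\int_0^1\prod_s(1-u+uX_s)\,du$.

(b) Here $Y_t(\phi_0)=Z_t/\tilde r-1$ is iid. Apply Lemma 1 and the affine invariance of $\gamma$.

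(c) Almost surely, the empirical distribution of the triples converges weakly to the stationary one. Fix such a path, and suppose that the claim fails on it. Then there are $t_j\to\infty$ and $\phi_j\in\Phi_{t_j}$ with $\gamma(\widehat F_{t_j}^{\phi_j},0)\to0$. We may assume $\phi_j\to\phi\in\Phi$.

By the continuous mapping theorem, $\widehat F_{t_j}^{\phi_j}$ converges weakly to the distribution of $Y=(L_1-r_1)/|D_1(\phi)|$. The conditional ES of $Y$ given $\mathcal F_0$ is positive. By concavity, so is its unconditional ES. This contradicts Lemma 1. ∎

### Proof of Proposition 5

For a distribution $G$ on $[0,1]$, let $w_G(x)$ equal $1/q$ above $\mathrm{VaR}_p(G)$ and $0$ below it. At $\mathrm{VaR}_p(G)$, choose its value in $[0,1/q]$ so that $\int w_G\,dG=1$. Then
$$
\int xw_G(x)\,dG(x)=\mathrm{ES}_p(G),\qquad\int(w_G-1)^2dG\le\frac1q,\qquad
\ell(x,z)\ge xw_G(x)-z\{w_G(x)-1\}.\tag{7}
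$$
The last inequality holds for all $x$ and $z$, because $0\le w_G\le1/q$.

If $\mathcal A$ is empty, take $f=0$. Otherwise fix $Q\in\mathcal A$. Choose its conditional distributions $Q_j$ so that $\mathrm{ES}_p(Q_j)\ge b+d$ on every history. On $\mathcal X^m$, define
$$
w_j=w_{Q_j}(x_j),\qquad\eta=\frac4{md}\le1,\qquad W_j=\prod_{i\le j}\{1+\eta(w_i-1)\},\qquad B=2\exp\Big\{\frac{16}{qmd^2}\Big\}.
$$
Let $\tau$ be the first $j$ with $W_j>B$, or $m$ if there is none. Under $Q$, $W$ is a nonnegative martingale with $\mathbb E_QW_\tau^2\le(1+\eta^2/q)^m\le B/2$. Hence, for $1\le j\le m$,
$$
\mathbb E_Q[W_{j-1}\mathbf 1_{\{j\le\tau\}}]=\mathbb E_Q[W_\tau\mathbf 1_{\{j\le\tau\}}]\ge1-\mathbb E_Q[W_\tau\mathbf 1_{\{W_\tau>B\}}]\ge\frac12.\tag{8}
$$
Define
$$
\Lambda=\sum_{j\le\tau}W_{j-1}(w_jx_j-b)-\frac{W_\tau}\eta .
$$
We have $\sum_{j\le\tau}W_{j-1}(w_j-1)=(W_\tau-1)/\eta$. So (7) gives $\Lambda\le\sum_{j\le\tau}W_{j-1}\{\ell(x_j,z)-b\}$ for every $z\in[0,1]$.

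Under $P\in\mathcal N_z$, with conditional distributions $P_j$, it follows that
$$
\Lambda\le M:=\sum_{j\le\tau}W_{j-1}\{\ell(x_j,z)-\psi_{P_j}(z)\},\qquad\mathbb E_PM=0,\qquad\|M\|_2\le\frac{B\sqrt m}q .
$$
Under $Q$,
$$
\Lambda\ge M':=\sum_{j\le\tau}W_{j-1}\{w_jx_j-\mathrm{ES}_p(Q_j)+d\}-\frac{W_\tau}\eta .
$$
By (8), $\mathbb E_QM'\ge md/2-md/4=md/4$. Since $md\le\sqrt m$,
$$
\|M'\|_2\le\frac{B\sqrt m}q+Bmd+\frac{Bmd}4\le\frac{3B\sqrt m}q .
$$

Now let $\bar P$ be a finite mixture of laws in $\bigcup_z\mathcal N_z$, at total variation distance $\delta$ from $Q$. Couple $X\sim\bar P$ and $X'\sim Q$ so that $\mathbb P(X\ne X')=\delta$. Compute $M$ from $X$ and its mixture component, and $M'$ from $X'$. On $\{X=X'\}$ we have $M'\le\Lambda\le M$. Therefore, by the Cauchy–Schwarz inequality,
$$
\frac{md}4\le\mathbb E[(M'-M)\mathbf 1_{\{X\ne X'\}}]\le\frac{4B\sqrt{m\delta}}q .
$$
Put $y=1/(qmd^2)$, so that $y\ge1/q$. Then
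$$
\delta\ge\frac{q}{1024\,y}\,e^{-32y}\ge e^{-41y},
$$
because $q\ge1/y\ge e^{-y}$ and $1024\le e^{7y}$.

The set $\mathcal A$ is convex, since the conditional distributions of a mixture are mixtures of conditional distributions and ES is concave. As in Kraft (1955), the minimax theorem on the compact set $[0,1]^{\mathcal X^m}$ now gives a test $\varphi$ with $\mathbb E_Q\varphi-\mathbb E_{\bar P}\varphi\ge e^{-41y}$ for all $Q$ and $\bar P$. Take $f=\varphi-\sup_{\bar P}\mathbb E_{\bar P}\varphi$. ∎

### Proof of Proposition 4

Constants $C$ depend only on $p$ and $\alpha$ and may change from line to line. We repeatedly use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The nulls are nested, and deterministic reports are predictable, so the following steps cover the whole table.

**Step 1: upper bounds by profiling.** Fix an integer $K$ and put $\bar r_t=\lceil Kr_t\rceil/K$. We first locate witnesses $\zeta(b)$ for $b\in\{0,1/K,\dots,1\}$.

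- Under $H_{\rm pool}$, we may take $\zeta(b)\in[0,1]$, since each $\psi_G$ decreases on $(-\infty,0]$.
- Under $H_{\rm sc}$, we may take $\zeta(b)=\beta b$ for some $\beta\in[0,1]$, by Example 2.
- Under $H_{\rm st}$, we may take the nondecreasing function $\zeta(b)=\sup\{\mathrm{VaR}_p(G):G\in\mathcal G,\ \mathrm{ES}_p(G)\le b\}$, with $\sup\varnothing=0$. Indeed, suppose that $G$ and $G'$ have ES at most $b$ and that $G'$ has the strictly larger VaR. Then $G'$ dominates $G$, so $\psi_G(\mathrm{VaR}_p(G'))\le\mathrm{ES}_p(G')\le b$. Together with (1) and the continuity of $\psi_G$, this gives $\psi_G(\zeta(b))\le b$.

Let $\mathcal Z$ be the corresponding set of all, linear or nondecreasing maps from the grid to $[0,1]$. Define
$$
T=\min_{\zeta\in\mathcal Z}\sum_{t=1}^n\{\ell(L_t,\zeta(\bar r_t))-\bar r_t\},
$$
and reject if $T>q^{-1}\sqrt{n/\alpha}$. At the witnesses, the summands have conditional mean at most zero and conditional variance at most $q^{-2}$. Chebyshev's inequality shows that the size is at most $\alpha$.

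Under $A(\Delta)$, put $w_t=w_{G_t}(L_t)$ and $\xi_t=w_t-1$. The $\xi_t$ are bounded martingale differences. By (7),
$$
T\ge n\Delta-\frac nK+\sum_t\{w_tL_t-\mathrm{ES}_p(G_t)\}-R,\qquad R=\max_{\zeta\in\mathcal Z}\sum_t\xi_t\zeta(\bar r_t)\ge0 .
$$
By the inequalities of Chebyshev and Markov, with probability at least $1-\alpha$,
$$
T\ge n\Delta-n/K-C(\sqrt n+\mathbb ER).\tag{9}
$$
It remains to bound $\mathbb ER$.

- For all maps, $R=\sum_b(\sum_{t:\bar r_t=b}\xi_t)_+$. The Cauchy–Schwarz inequality gives $\mathbb ER\le\sqrt{(K+1)n/q}$. Take $K=\lceil n^{1/3}\rceil$.
- For linear maps, $R=(\sum_t\xi_t\bar r_t)_+$, so $\mathbb ER\le\sqrt{n/q}$. Take $K=n$.
- For nondecreasing maps, $R=\max_b(\sum_{t:\bar r_t\ge b}\xi_t)_+$. With $K=n$, Azuma's inequality gives $\mathbb ER\le C\sqrt{n\log n}$.
- If in addition the reports are deterministic, order the days by decreasing report. Each set $\{t:\bar r_t\ge b\}$ is then a disjoint union of dyadic blocks, at most one of each length $2^j\le n$. There are at most $n2^{-j}$ blocks of that length. Azuma's inequality on each block gives $\mathbb ER\le C\sum_j\sqrt{2^j\log(2n2^{-j})}\le C\sqrt n$.

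This proves every upper bound in the table except $(n\log n)^{-1/3}$.

**Step 2: the process $U_t$.** We claim that, for $F$ on $[0,1]$ and $b\in[0,1]$ with $d=\mathrm{ES}_p(F)-b>0$,
$$
\gamma(F,b)\ge(pqd)^2/16.\tag{10}
$$
The endpoints $z=-\infty$ and $z=b$ in (3) give $\log(1/q)\ge p$ and $\infty$. For finite $z<b$, let $s=\max\{1,b-z\}$ and $Y=\{\ell(L,z)-b\}/s$, where $L\sim F$. Then $|Y|\le2/q$.

If $s=1$, then $\mathbb EY\ge d$. If $s>1$, then $z<0$ and $\psi_F(z)=\psi_F(0)+p|z|/q$, so $\mathbb EY\ge(d+p|z|)/(1+|z|)$. In both cases $\mathbb EY\ge pd$. Take $\kappa=pq^2d/8$ and $u=\kappa(b-z)/s$. The factor in (3) equals $1+\kappa Y$, and its mean logarithm is at least $\kappa pd-4\kappa^2/q^2$. This proves (10).

For $K=2^k$ and the set of all maps, $T=\sum_bN_n^{k,b}\{\mathrm{ES}_p(\widehat F_n^{k,b})-b\}$. By (10) and the Cauchy–Schwarz inequality,
$$
\log U_n\ge\frac{(pq)^2\,T_+^2}{16n}-(K+1)\log(n+1)-\log\{k(k+1)\}.
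$$
Choose $K$ within a factor two of $(n/\log n)^{1/3}$, and let $\Delta\ge A(\log n/n)^{1/3}$ for a large constant $A$. By (9), $T\ge n\Delta/2$ with probability at least $1-\alpha$. On this event the first term dominates, and $U_n\ge1/\alpha$.

**Step 3: the upper bound $(n\log n)^{-1/3}$.** Let the reports be deterministic, and let $\Delta=A(n\log n)^{-1/3}$. Put
$$
K=\lceil4/\Delta\rceil,\qquad d=\Delta/2,\qquad m=\lfloor n/(2K+2)\rfloor .
$$
Then $md\to\infty$ and $md^2\sim A^3/(32\log n)$, so Proposition 5 applies for large $n$. Its lower bound is $\epsilon=n^{-1312/(qA^3)+o(1)}$.

Round reports up and losses down to $\mathcal X=\{0,1/K,\dots,1\}$. On a day with rounded report $b$, the conditional distribution $G$ of the rounded loss satisfies $\psi_G(\zeta(b))\le b$ under the null. Under the alternative, it satisfies $\mathrm{ES}_p(G)\ge b+\Delta-2/K\ge b+d$.

Split the days at each level into successive blocks of $m$, discarding remainders. This gives $N\ge n/m-(K+1)\ge K+1$ deterministic blocks. Let $f_i$ be the statistic of Proposition 5 for block $i$ at its level, and reject if $\sum_if_i\ge N\epsilon/2$.

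The blocks may be interleaved in time, so we argue as follows. Under the null, let $f_i(t)$ be the supremum of the expectation of $f_i$ given the observations in block $i$ up to day $t$. The supremum is over all continuations whose conditional distributions satisfy $\psi_G(\zeta(b))\le b$. By backward induction, $f_i(t)$ is a supermartingale with values in $[-1,1]$, with $f_i(0)\le0$ and $f_i(n)=f_i$.

At most one predetermined block changes each day. So $\prod_i\{1+sf_i(t)/2\}$ is a nonnegative supermartingale for $0<s\le1$, starting at no more than one. Markov's inequality gives
$$
\mathbb P\Big(\sum_if_i\ge Ns\Big)\le e^{-Ns^2/4}.
$$
Thus the size is at most $e^{-N\epsilon^2/16}$. Under the alternative, apply the same argument to $(\epsilon-f_i)/2$, with continuations satisfying $\mathrm{ES}_p(G)\ge b+d$. The probability of not rejecting is at most $e^{-N\epsilon^2/64}$. Since $N\ge n^{1/3}$ for large $n$, both errors tend to zero when $A$ is large.

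**Step 4: a family for the lower bounds.** For each lower bound, it suffices to find $Q\in A(\Delta)$ and a mixture $\bar P$ of null laws with total variation distance $\mathrm{TV}(\bar P,Q)<1-2\alpha$.

Let $G[x,y]$ put masses
$$
p-2q(x-y),\qquad2q(1+x-2y),\qquad q(2y-1)
$$
at $0$, $1/2$ and $1$. It is affine in $(x,y)$. Its function $\psi$ is piecewise linear, with values $x$, $y$ and $1$ at these three points. For $x,y\le1$, its ES is therefore $\min\{x,y\}$, and it increases in the increasing convex order with each of $x$ and $y$.

Let $\Delta\le p/64$, $J=\lfloor1/(16\Delta)\rfloor$ and $\rho_j=5/8+4\Delta(j-1)$. We use only pairs in the squares $[\rho_j,\rho_{j+1}]^2$ with $1\le j\le J$, where all three masses are at least $pq/8$. Two distributions from one square thus have likelihood ratio within $C\Delta$ of one, and Kullback–Leibler divergence at most $C\Delta^2$.

With constant report $\rho_1$, compare iid losses from $G[\rho_1,\rho_1]$ and from $G[\rho_1+\Delta,\rho_1+\Delta]$. Pinsker's inequality gives $\mathrm{TV}\le C\sqrt n\,\Delta$. This proves the lower bounds $n^{-1/2}$.

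**Step 5: the lower bounds for $H_{\rm icx}$.** Give each level $j$ an independent, uniformly distributed type in $\{0,1\}$. Let $\pi_j$ be the posterior probability of type $0$, updated from the observed past by Bayes' rule. Call level $j$ *spent* once $\pi_j\notin[1/4,3/4]$. On a day with report $\rho_j$ at an unspent level, draw the loss from
$$
G[\rho_j,\ \rho_j+\Delta/\pi_j]\quad\text{for type }0,\qquad G[\rho_j+\Delta/(1-\pi_j),\ \rho_j]\quad\text{for type }1.
$$
At a spent level, use $G[\rho_j,\rho_j]$ for both types.

For fixed types, the pairs used at level $j$ lie on one edge of the $j$th square. All distributions used are therefore totally ordered, and every report is exact. So each choice of types gives a law in $H_{\rm icx}$. Let $\bar P$ be their average.

Under $\bar P$, the loss at an unspent level has conditional distribution $G[\rho_j+\Delta,\rho_j+\Delta]$, because $G[x,y]$ is affine. Let $Q$ use the same reporting rule and always draw from $G[r_t+\Delta,r_t+\Delta]$. Then $Q\in A(\Delta)$, and $\mathrm{TV}(\bar P,Q)$ is at most the $\bar P$-probability that a spent level is ever reported. Under $\bar P$, the $\pi_j$ are martingales. Only the one at the reported level moves on a given day, and it moves by at most $C\Delta$.

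For predictable reports, always report the first unspent level, or $\rho_J$ if there is none. If all levels are spent by day $n$, then $\sum_j(\pi_j-1/2)^2\ge J/16$ on that day. This sum has expectation at most $Cn\Delta^2$. Hence $\mathrm{TV}(\bar P,Q)\le Cn\Delta^3$, which gives the lower bound $n^{-1/3}$.

For deterministic reports, let $\Delta=c(n\log n)^{-1/3}$ and report each level on at most $\lceil n/J\rceil$ days. The maximal form of Azuma's inequality and a union bound give
$$
\mathrm{TV}(\bar P,Q)\le2J\exp\Big\{-\frac1{Cn\Delta^3}\Big\}=2J\,n^{-1/(Cc^3)} .
$$
This tends to zero for small $c$.

**Step 6: the lower bound for $H_{\rm st}$.** We use noisy bisection, in the spirit of Burnashev and Zigangirov (1974). Let $I$ be uniform on $\{0,\dots,J\}$. With report $\rho_j$, draw the loss from $G[\rho_j,\rho_{j+1}]$ if $j\le I$, and from $G[\rho_{j+1},\rho_j]$ if $j>I$. For fixed $I$, both $\mathbb P(L\ge1/2)$ and $\mathbb P(L=1)$ are nondecreasing in $j$, and every report is exact. So each value of $I$ gives a law in $H_{\rm st}$. Let $\bar P$ be their average.

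Let $\tau$ be the first day after which the posterior of $I$ has an atom larger than $1/2$. Up to that day, some $j\in\{1,\dots,J\}$ has $\pi=\mathbb P(I\ge j\mid\text{past})\in[1/4,3/4]$, and we report the first such $\rho_j$. The conditional distribution of the loss under $\bar P$ is
$$
G[\rho_j+4\Delta(1-\pi),\ \rho_j+4\Delta\pi],
$$
whose ES is at least $\rho_j+\Delta$. After day $\tau$, report $\rho_1$. Let $Q$ agree with $\bar P$ through day $\tau$ and draw from $G[\rho_1+\Delta,\rho_1+\Delta]$ afterwards. Then $Q\in A(\Delta)$ and $\mathrm{TV}(\bar P,Q)\le\bar P(\tau<n)$.

The posterior entropy starts at its maximum $\log(J+1)$. Its expected decrease on any day is a conditional mutual information, which is at most $C\Delta^2$ by Step 4. At time $\tau$, the entropy is at most $\log2+\frac12\log(J+1)$. Optional stopping gives
$$
\bar P(\tau<n)\Big\{\frac12\log(J+1)-\log2\Big\}\le Cn\Delta^2 .
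$$
For $\Delta=c(\log n/n)^{1/2}$ and large $n$, this yields $\mathrm{TV}(\bar P,Q)\le Cc^2$. Taking $c$ small completes the proof. ∎
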